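# A cost-sensitive approximation for polymatroid congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A social optimum of a polymatroid congestion game is an integral polymatroid base that minimizes a sum of non-decreasing resource costs. Harks, Oosterwijk and Vredeveld approximate it within the harmonic number $H_{\rm rk}$ in pseudopolynomial time, where rk is the total rank. We attach an explicit *index* to every cost function. Let $d\le{\rm rk}$ be the largest possible load of a resource, and let $\rho\le\max\{1,\ln d\}$ be the largest index in the game. We give a randomized algorithm with expected polynomial running time whose ratio is always at most $H_d$ and, with probability at least $3/4$, at most $\rho+O(\rho^{2/3})$. Conversely, for every cost function of index $\rho$, beating $\rho-O(\rho^{2/3})$ takes exponentially many value queries if units of load may be subdivided. In the value oracle model, this determines the approximability of every class of cost functions that is closed under subdivision, up to a term of lower order in its index.

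*Keywords:* Congestion game, Approximation algorithm, Polymatroid, Value oracle

## 1. Introduction

In the congestion games of Rosenthal [15], players select sets of resources, and the cost of a resource depends on its load. In a *polymatroid congestion game*, the strategies of each player are the integral bases of a polymatroid. Singleton, spanning tree and matroid congestion games are special cases. Ackermann et al. [1] asked how hard it is to compute a social optimum in matroid games with arbitrary non-decreasing costs.

Harks, Oosterwijk and Vredeveld [10] gave a pseudopolynomial greedy $H_{\rm rk}$-approximation for all polymatroid games. They also showed that a logarithmic ratio is unavoidable. Their hard instances use one particular cost function, a fixed charge, whereas convex costs can be optimized exactly. We ask which ratio is achievable for the cost functions between these extremes, which need be neither convex nor concave.

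### 1.1. Our Results

We define the index $\rho(c)$ of a cost function $c$ by an explicit formula (Definition 1). On the loads $0,\dots,d$, convex functions have index 1, and a fixed charge has the largest possible index, $\max\{1,\ln d\}$.

Our algorithm (Theorem 2) runs in expected polynomial time, even if rk is exponentially large. With probability at least $3/4$, its ratio is at most
$$\min\{H_d,\ \rho+O(\rho^{2/3})\}.$$
This is never worse than $H_{\rm rk}$, and it is constant whenever the index is bounded. The algorithm of [10] can have logarithmic ratio when $\rho\le3$ (Remark 1).

The leading term $\rho$ is optimal, including its coefficient. For every $c$, we prove an unconditional value oracle lower bound of $\rho(c)-O(\rho(c)^{2/3})$ (Theorem 1). It uses games whose cost function arises from $c$ by subdividing the units of load. Subdivision raises the index by at most 3.

The algorithm rounds a linear relaxation by raising loads at random moments while a unit price increases. Each step takes only a fraction of the available units. A resource therefore approaches a jump of its cost function slowly, and a late crossing of the jump tends to involve enough units to pay for it. The index measures the cost of the early crossings.

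### 1.2. Literature review

*Computing a social optimum.* Separable convex functions can be minimized over polymatroid bases in polynomial time [7]. See [5, 11] for related results on congestion games. For convex total costs and general strategy spaces, Makarychev and Sviridenko [12] and Paccagnan and Gairing [14] obtain ratios that depend on the class of cost functions. The latter also prove matching hardness. We know of no earlier result of this kind for polymatroid games with non-convex costs.

*Covering problems.* Wolsey [18] analyzed the greedy algorithm for submodular cover. The term $H_d$ in our guarantee is a short consequence of his theorem, and our contribution is the bound in terms of $\rho$. For weighted set cover with sets of size at most $d$, which is a special case with fixed charges, Gupta, Lee and Li [9] improve $H_d$ by $\Omega(\log^2d/d)$. Feige [6] proved that set cover requires a logarithmic ratio. For set cover with a concave cost $c$ of the part sizes, Cardinal and Dumeunier [3] show that the greedy ratio is at most $\max_y\frac1{c(y)}\sum_{j\le y}c(j)/j$.

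*Techniques.* Our relaxation adapts Wolsey's inequalities [18]. Analyzing such inequalities with Poisson clocks is an idea of Calinescu et al. [2]. Using a rounding procedure in place of a separation oracle goes back to Carr et al. [4]. Our lower bound hides a cheap solution in a function that looks symmetric, as do Nemhauser and Wolsey [13]. Its smoothing step follows Vondrák [17].

## 2. The Model

### 2.1. Polymatroid Congestion Models

There are $n$ players and a set $R$ of $m$ resources. Player $i$ has a normalized, monotone, submodular function $f_i:2^R\to\mathbb N$ and chooses an integral base of it. Put $f=\sum_if_i$, ${\rm rk}=f(R)$ and
$$\mathbb P_f=\{\mathbf t\in\mathbb N^R: t(S)\le f(S)\ \text{for all }S\subseteq R\}.$$
The load vectors of strategy profiles are exactly the *bases* of $f$, that is, the vectors $\mathbf b\in\mathbb P_f$ with $b(R)={\rm rk}$. Let $d_r=f(\{r\})$, and assume that $d=\max_rd_r\ge1$.

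A *cost function* is a non-decreasing map $c$ from a finite interval $\{0,1,\dots\}$ to $\mathbb N$ with $c(0)=0$. Resource $r$ has a cost function $c_r$, which we restrict to $\{0,\dots,d_r\}$. The social cost is $C(\mathbf b)=\sum_rc_r(b_r)$.

We use the following standard facts [16, Chapters 44–47].

**Property 1.**

(a) For $\mathbf u\in\mathbb N^R$, all maximal vectors of $\{\mathbf t\in\mathbb P_f:\mathbf t\le\mathbf u\}$ have coordinate sum ${\rm rank}(\mathbf u)=\min_S(f(S)+u(R\setminus S))$. This function is monotone and submodular on the lattice $\mathbb N^R$.

(b) Such a maximal vector can be found in polynomial time, and so can the residual capacity $s_r(\mathbf t)=\min_{S\ni r}(f(S)-t(S))$. A base of $f$ can be split into bases of the $f_i$ in polynomial time.

Part (b) relies on submodular function minimization. We do not use the faster test of [10, Lemma 2], which inspects only prefixes of $R$ and accepts $\mathbf t=(0,2)$ for $f(S)=|S|$.

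### 2.2. Computing Minimum Cost Strategy Profiles

**Problem 1.** Given value oracles for the $f_i$ and the $c_r$, find a base $\mathbf b$ that minimizes $C(\mathbf b)$.

We write OPT for the minimum. Polynomial time means polynomial in $n$, $m$ and the encoding lengths of rk and $\max_rc_r(d_r)$. Constants in $O(\cdot)$ are absolute unless stated otherwise. We write $z^+=\max\{z,0\}$.

### 2.3. The Index of a Cost Function

**Definition 1.** Let $c$ be a cost function on $\{0,\dots,d\}$. A *pattern* $(a,\nu)$ consists of a load $a$ and weights $\nu_y\ge0$ for $a<y\le d$. Put
$$B(a,\nu)=c(a)+\sum_y\nu_yc(y),\qquad 
\Phi(a,\nu)=\sum_{x>a}\big(c(x)-c(x-1)\big)\Big(1-\prod_{y\ge x}\Big(\frac{x-a}{y-a}\Big)^{\nu_y}\Big).$$
The *index* of $c$ is
$$\rho(c)=\sup_{B(a,\nu)>0}\frac{c(a)+\Phi(a,\nu)}{B(a,\nu)}.$$
The zero function has index 1.

Informally, every resource must carry load $a$, and a hidden fraction $\nu_y$ of the resources carries load $y$ in the optimum. The numerator estimates the cost per resource of an algorithm that cannot find the hidden resources.

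The *$Q$-fold subdivision* $c^{[Q]}$ is the cost function on $\{0,\dots,Qd\}$ obtained by repeating each marginal cost $c(x)-c(x-1)$ exactly $Q$ times. In particular, $c^{[Q]}(Qx)=Qc(x)$.

**Lemma 1.**

(i) $1\le\rho(c)\le\max\{1,\ln d\}$.

(ii) If no marginal cost exceeds $\vartheta\ge1$ times a later one, then $\rho(c)\le1+\ln\vartheta$.

(iii) If $c\le c'\le\beta c$, then $\rho(c')\le\beta\rho(c)$.

(iv) $\rho(c^{[Q]})\le\rho(c)+3$.

*Proof.* The pattern with $a=d$ gives $\rho(c)\ge1$. From $1-e^{-z}\le z$ and summation by parts,
$$\Phi(a,\nu)\le\sum_y\nu_y\sum_{j=1}^{y-a-1}\big(c(a+j)-c(a)\big)\ln(1+1/j).$$
This gives (i). In case (ii) we have $c(a+j)-c(a)\le\min\{1,\vartheta j/(y-a)\}\,c(y)$. The inner sum is then at most $c(y)\int_0^1\min\{1,\vartheta u\}\,du/u=(1+\ln\vartheta)c(y)$.

For (iii), observe that $c(a)+\Phi(a,\nu)$ is the expected cost of a random load whose law depends only on the pattern.

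For (iv), scale loads and costs by $1/Q$. Then $c^{[Q]}$ becomes the linear interpolation $\tilde c$ of $c$, and $\Phi(a,\nu)$ is at most
$$\int_a^d\tilde c'(x)\Big(1-\exp\Big(-\sum_{y\ge x}\nu_y\ln\frac{y-a}{x-a}\Big)\Big)dx.$$
For $a<x\le\lfloor y\rfloor$ we have
$$\ln\frac{y-a}{x-a}\le\ln\frac{\lfloor y\rfloor-\lfloor a\rfloor}{\lceil x\rceil-\lfloor a\rfloor}+\ln\Big(2+\frac4{x-a}\Big).$$
The last term integrates to at most 3 over any interval of length at most 1. On the remaining interval $(\max\{a,\lfloor y\rfloor\},y]$, the slope $\tilde c'$ is constant and the left side has average at most 1. Hence $\Phi(a,\nu)$ exceeds its value for the pattern with all loads rounded down by at most $3\sum_y\nu_y\tilde c(y)$. Rounding down does not increase $B$, and (iv) follows. □

For a cost level $0\le\gamma<c(d)$, let $x(\gamma)=\min\{j:c(j)>\gamma\}$. For a load $l$ with $c(l)\le\gamma$, define
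$$W_l(\gamma,y)=\ln\frac{y-l}{x(\gamma)-l}\quad\text{if }c(y)>\gamma,$$
and put $W_l(\gamma,y)=0$ whenever $c(y)\le\gamma$. This quantity is non-decreasing in $l$ and non-increasing in $\gamma$. With $\Lambda_l(\gamma)=\sum_y\nu_yW_l(\gamma,y)$, we have
$$\Phi(a,\nu)=\int_{c(a)}^\infty\big(1-e^{-\Lambda_a(\gamma)}\big)\,d\gamma.$$

Let $k\ge16$ be an integer. Call $c$ *$k$-tame* if $\Phi(a,\nu)\le k^3B(a,\nu)$ for every pattern in which the largest load of positive weight has weight at least $e^{-k^2}$. If $\rho(c)\le k^3$, then $c$ is $k$-tame. Both of our theorems use the following strong converse.

**Lemma 2.** Let $c$ be $k$-tame, let $(a,\nu)$ be any pattern, and let $B\ge B(a,\nu)$ be positive. There is a level $\Gamma\in[k^{10}B,\,2^kk^{10}B]$ with the following property. If $l(\gamma)$ is a step function with $l(\gamma)=a$ for $\gamma<\Gamma$ and $c(l(\gamma))\le\gamma/k^8$ for $\gamma\ge\Gamma$, then
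$$\int_{c(a)}^\infty\big(1-e^{-\Lambda_{l(\gamma)}(\gamma)}\big)\,d\gamma\le(k^3+O(k^2))B.$$
In particular, taking $l\equiv a$ gives $\rho(c)\le k^3+O(k^2)$.

*Proof.* We first show that
$$W_l(\gamma,y)\le10k^3\sqrt{c(y)/\gamma}\qquad\text{if }\gamma>0\text{ and }c(l)\le\gamma/k^6.\tag{1}$$
Suppose that $\gamma<c(y)\le2\gamma$. Tameness, applied with base load $l$ and weight $k^{-6}$ on $y$, gives
$$(\gamma-c(l))\big(1-e^{-W_l(\gamma,y)/k^6}\big)\le3\gamma/k^3.$$
Hence $W_l(\gamma,y)\le4k^3$. If $x(2\gamma)$ exists and exceeds $x(\gamma)$, we may take $y=x(2\gamma)-1$ and obtain $x(2\gamma)-l\le e^{5k^3}(x(\gamma)-l)$. Now iterate over the levels $\gamma,2\gamma,\dots$. For $2^{i-1}\gamma<c(y)\le2^i\gamma$ we get $W_l(\gamma,y)\le5k^3i\le10k^32^{(i-1)/2}$, which proves (1).

*Choice of $\Gamma$.* Let $S(\Gamma)=\sum_{c(y)>\Gamma}\nu_y\sqrt{\Gamma c(y)}$. Its sum over the $k$ levels $2^jk^{10}B$, $0\le j<k$, is at most $B/(1-2^{-1/2})\le4B$. Choose one of these levels with $S(\Gamma)\le4B/k$.

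*Levels above $\Gamma$.* Here we bound the integrand by $\Lambda_{l(\gamma)}(\gamma)$ and treat each $y$ with $c(y)>\Gamma$ separately. By (1), the levels $\gamma\le c(y)/k^2$ contribute at most $20k^2c(y)$ to $\int_\Gamma^\infty W_{l(\gamma)}(\gamma,y)\,d\gamma$.

For $c(y)/k^2<\gamma<c(y)$, replace $l(\gamma)$ by $l'=\max\{j:c(j)\le c(y)/k^8\}$, which is at least as large. By (1), $z=W_{l'}(\gamma,y)/k^6\le10/k^2$, so $z\le(1-e^{-z})/(1-5/k^2)$. Tameness, applied with base load $l'$ and weight $k^{-6}$ on $y$, shows that these levels contribute at most $k^3(1+k^{-2})c(y)/(1-5/k^2)$. The integral over $[\Gamma,\infty)$ is therefore at most
$$(k^3+O(k^2))\sum_{c(y)>\Gamma}\nu_yc(y).$$

*Levels below $\Gamma$.* Let $y_1=\max\{j:c(j)\le\Gamma\}$. For $y>y_1$ and $c(a)\le\gamma<\Gamma$, inequality (1) gives
$$W_a(\gamma,y)\le W_a(\gamma,y_1)+\ln2+W_a(\Gamma,y)\le W_a(\gamma,y_1)+11k^3\sqrt{c(y)/\Gamma}.$$
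Obtain $\nu'$ from $\nu$ by moving all weight above $y_1$ to $y_1$ and adding a further weight $e^{-k^2}$ there. If $y_1=a$, put $\nu'=0$. The integral over $[c(a),\Gamma)$ is at most $\Phi(a,\nu')+11k^3S(\Gamma)$. By tameness, this is at most
$$k^3\Big(c(a)+\sum_{c(y)\le\Gamma}\nu_yc(y)\Big)+12k^3S(\Gamma)+k^3\Gamma e^{-k^2}.$$
The last two terms are $O(k^2)B$. Adding the two ranges proves the lemma. □

## 3. A cost-sensitive approximation

We begin with the lower bound, which identifies the ratio to aim for.

**Theorem 1.** There is an absolute constant $K$ such that the following holds for every cost function $c$ and every $\alpha$ with $1\le\alpha<\rho(c)-K\rho(c)^{2/3}$. Consider one-player games in which all $m$ resources have cost function $c^{[m^2]}$. A randomized algorithm that finds an $\alpha$-approximation for these games with probability at least $1/2$ must make $2^{\Omega(m)}$ value queries, for infinitely many $m$. This holds even if ${\rm rk}=O(m^3)$. The constants in the last two bounds depend on $c$.

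*Proof.* If $K$ is large enough, the statement is vacuous unless $\rho(c)$ is large. By Lemma 2, we may then choose $k\ge16$ with $k^3\ge\rho(c)-O(\rho(c)^{2/3})$ such that $c$ is not $k$-tame. We prove a gap of $k^3-O(k^2)$.

Take a pattern $(a,\nu)$ that violates tameness. By continuity, we may assume that its weights are rational. Put $B=B(a,\nu)$, which is positive, and delete the weights of all $y$ with $c(y)\le3B$. This does not change $\Lambda_a(\gamma)$ for $\gamma\ge3B$. We are left with loads $y_1<\dots<y_I$ and positive weights $\nu_1,\dots,\nu_I$ such that
$$\Phi(a,\nu)\ge(k^3-3)B,\qquad\bar\nu:=\sum_{i=1}^I\nu_i<\tfrac13,\qquad\nu_I\ge e^{-k^2}.$$
Let $\nu_0=1-\bar\nu$, $\lambda_i=y_i-a$ and $\Psi(\lambda)=\sum_{i\ge1}\nu_i\min\{\lambda,\lambda_i\}$.

*Step 1: a differential equation.* We construct increasing functions $q,w,h_1,\dots,h_I$ of $\lambda\in[0,\lambda_I]$ that vanish at 0. With the abbreviations $h=q\Psi$ and $\theta=1-\sum_{i\ge1}\nu_ih_i/h$, they satisfy
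$$\frac{dq}{d\lambda}=\frac{q\,\Psi'}{\theta\lambda-\Psi},\qquad dw=\theta\,dq,\qquad dh_i=\min\{\lambda,\lambda_i\}\,dw.\tag{2}$$
These equations imply $dh=\lambda\,dw$.

On $[0,\lambda_1]$, a solution is $q=\lambda^{\bar\nu/(1-2\bar\nu)}$, $w=(1-\bar\nu)q$ and $h_i=h$. It extends to $[0,\lambda_I]$, because the inequalities $0<h_i\le h$ are preserved and give $2/3\le\theta\le1$ and $\lambda/3\le\theta\lambda-\Psi\le\lambda$. Multiplying $q$, $w$ and all $h_i$ by one constant preserves (2), so we may assume that $q(\lambda_I)=1$. Then $w\le1$, $h_i\le\lambda_i$, $h_I=h$, and
$$\ln\frac1{q(\lambda)}\ge\int_\lambda^{\lambda_I}\frac{\Psi'(u)}u\,du=\sum_{i\ge1}\nu_i\Big(\ln\frac{\lambda_i}\lambda\Big)^+.\tag{3}$$

As a function of $w$, the parameter $\lambda$ is increasing and Lipschitz; near 0 it is a multiple of a power with exponent above 1. Write $F_i(w)$ for $h_i$ as a function of $w$. Then $F_i'=\min\{\lambda,\lambda_i\}$ is non-decreasing and Lipschitz.

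Write $\sigma_i(q)$ for $h_i/h$ as a function of $q$. It is Lipschitz and equals 1 while $\lambda\le\lambda_i$. It is also non-increasing. Indeed, for $\lambda\ge\lambda_i$, integrating (2) gives $h_i\ge(\lambda_i/\lambda)h$, which means that $dh_i/h_i\le dh/h$. Finally, put $F_0=\sigma_0=0$.

*Step 2: a function with symmetric gradient on the diagonal.* For $z\in[0,1]^{\{0,\dots,I\}}$, define
$$\omega(z)=\sum_{i\ge0}\nu_i\int_0^{z_i}(1-\sigma_i(q))\,dq,\qquad D(z)=\sum_{i\ge1}\nu_iz_iF_i(\omega(z)).$$
By (2), $\omega(q\mathbf 1)$ is the value of $w$ that belongs to $q$. As $\omega$ is monotone, $D$ is well defined. Moreover,
$$\partial_jD(z)=\nu_j\Big(F_j(\omega)+(1-\sigma_j(z_j))\sum_{i\ge1}\nu_iz_iF_i'(\omega)\Big).$$
This is non-negative, Lipschitz and non-decreasing in every coordinate. At $z=q\mathbf 1$ the sum equals $q\Psi=h$, so $\partial_jD(q\mathbf 1)=\nu_jh$.

Let $G(q)=D(q\mathbf 1)$, so that $G'=h$. We record that
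$$D(z)\le\sum_{i\ge1}\nu_iz_i\lambda_i,\qquad G(q)\ge q\nu_Ih\ge q^2\nu_I^2\lambda.\tag{4}$$

*Step 3: smoothing.* In this step, constants may depend on the pattern. Let $\bar z=\sum_{i\ge0}\nu_iz_i$, $\varrho=\|z-\bar z\mathbf 1\|_2$ and $E(z)=D(z)-G(\bar z)$. Both $E$ and $\nabla E$ vanish on the diagonal, and $\nabla E$ is Lipschitz. Hence $E=O(\varrho^2)$ and $\nabla E=O(\varrho)$.

Given $\xi>0$, choose $\delta>0$ and a smooth function $\chi$ with values in $[0,1]$ such that $\chi=0$ on $[0,\delta]$, $\chi=1$ on $[\xi,\infty)$, and $|\varrho\chi'(\varrho)|,|\varrho^2\chi''(\varrho)|\le\xi$. A sufficiently slowly varying function of $\ln\varrho$ will do. Put
$$\tilde D(z)=G(\bar z)+\chi(\varrho)E(z)+\frac{(1+\bar z)^2-5}{20}.$$
Consider a first or second partial derivative of the first two summands together. Almost everywhere, it is within $O(\xi)$ of a convex combination of the corresponding derivatives of $G(\bar z)$ and $D(z)$, and these are non-negative. The derivatives of the last summand are positive and independent of $\xi$. For small $\xi$, the function $\tilde D$ therefore has the following properties:

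- It is non-decreasing, and $D-\frac14\le\tilde D\le D$.
- Its gradient is Lipschitz, and all its second partial derivatives exceed a positive constant almost everywhere.
- It depends only on $\bar z$ when $\varrho\le\delta$.

*Step 4: the game.* Let $m$ be large, with all $\nu_im$ integral, and put $Q=m^2$. Partition $R$ uniformly at random into classes $R_0,\dots,R_I$ of sizes $\nu_im$. Let $z_i(S)=|R_i\setminus S|/|R_i|$, and define
$$\Delta(S)=\big\lfloor Qm\,\tilde D(z(S))\big\rfloor^+,\qquad f(S)=Qa|S|+\Delta(\emptyset)-\Delta(S).$$
The second differences of $Qm\,\tilde D(z(S))$ are $\Omega(m)$, so they stay non-negative after rounding down. Taking the positive part of a non-increasing supermodular function preserves supermodularity. Thus $f$ is normalized, monotone, submodular and integral. Also $\Delta(R)=0$, and $f(R)$ is of order $m^3$.

Call $S$ *balanced* if $\varrho(z(S))\le\delta$. In that case $f(S)$ depends only on $|S|$. Singletons are balanced, and $G'\le\lambda_I/3$. Hence $f(\{r\})\le Qy_I$, and all loads lie in the domain of $c^{[Q]}$.

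Give capacity $Qa$ to the resources in $R_0$ and capacity $Qy_i$ to those in $R_i$. By (4), $\Delta(S)\le Q\sum_{i\ge1}\lambda_i|R_i\setminus S|$ for every $S$. By Property 1(a), some base respects these capacities. Therefore ${\rm OPT}\le QmB$.

*Step 5: the output is expensive.* By Hoeffding's inequality, a fixed set is unbalanced with probability $e^{-\Omega(m)}$. Fix the random bits of the algorithm, and answer its queries by the formula for balanced sets. This determines its queries, its output $\mathbf b$, and the sets $S_x=\{r:b_r\ge Qx\}$ for $a<x\le y_I$, all independently of the partition. Suppose there are at most $e^{\zeta m}$ queries, where $\zeta>0$ is small and depends on $c$. With probability $1-o(1)$, all these sets are then balanced, and the true run also returns $\mathbf b$.

Assume that this happens and that $\mathbf b$ is a base. Fix $x$ and put $q=1-|S_x|/m$. Then
$$Qx\,qm\ge b(R\setminus S_x)\ge f(R)-f(S_x)\ge Qa\,qm+Qm\,(G(q)-1),$$
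so $G(q)\le2(x-a)$. If $q\ge1/k$, then by (4) the parameter $\lambda$ that belongs to $q$ is at most $e^{3k^2}(x-a)$. Together with (3), this gives
$$\frac{|S_x|}m\ge\Big(1-\frac1k\Big)\Big(1-\prod_{y_i\ge x}\Big(\frac{x-a}{y_i-a}\Big)^{\nu_i}\Big)-3k^2\sum_{y_i\ge x}\nu_i.$$
If $q<1/k$, the same inequality is immediate. Consequently,
$$C(\mathbf b)\ge Q\sum_{x=a+1}^{y_I}(c(x)-c(x-1))|S_x|\ge Qm\Big(\big(1-\tfrac1k\big)\Phi(a,\nu)-3k^2B\Big)\ge(k^3-O(k^2))\,QmB.$$
So for some partition the algorithm succeeds with probability $o(1)$. □

We turn to the algorithm. For $\eta>0$, call $Y_r\subseteq\{0,\dots,d_r\}$ an *$\eta$-grid* if every load $j$ has some $y\in Y_r$ with $y\ge j$ and $c_r(y)\le(1+\eta)c_r(j)$. Binary search finds such a grid in time polynomial in the input size and $1/\eta$.

Fix $k\ge16$ and $\frac1k$-grids $Y_r$. For $\mathbf t\in\mathbb P_f$, let
$$g_r(\mathbf t,y)=\min\{(y-t_r)^+,\ s_r(\mathbf t)\}$$
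be the number of units that $r$ can add without exceeding load $y$. For a budget $Z$, our relaxation asks for probability distributions $\mu_r$ on $Y_r$ such that $\sum_{r,y}\mu_r(y)c_r(y)\le Z$ and
$$\sum_{r}\sum_{y\in Y_r}\mu_r(y)\,g_r(\mathbf t,y)\ge{\rm rk}-t(R)\qquad\text{for all }\mathbf t\in\mathbb P_f.\tag{5}$$

The relaxation is feasible for $Z\ge(1+1/k){\rm OPT}$. To see this, round an optimal base up to a grid vector $\mathbf y$, and let $\mu_r$ be the point mass at $y_r$. By Property 1(a), every $\mathbf t\in\mathbb P_f$ extends to a base $\mathbf b\le\max\{\mathbf t,\mathbf y\}$. This base satisfies $b_r-t_r\le g_r(\mathbf t,y_r)$, which gives (5).

The rounding procedure derives the following data from $\mu_r$. We omit the subscript $r$.

* **Mean cost and base load.** Let $\bar c=\sum_y\mu(y)c(y)$. Let $a$ be the least load with $\sum_{y\le a}\mu(y)\ge4/k$, so that $c(a)\le2\bar c$. If $\bar c=0$, let $a$ instead be the largest load in the support of $\mu$; such a resource needs no further data.
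* **Clocks.** A load $y$ is *heavy* if $c(y)>k^2\bar c$, and *light* otherwise. Put $\varphi_y=1-1/k$ for heavy $y$ and $\varphi_y=1/k$ for light $y$. Every $y>a$ in the support has an independent clock of rate $\kappa_y=(1+1/k)\mu(y)/\varphi_y$. It rings at the points of a Poisson process on the prices $p\in(0,\infty)$ with intensity $\kappa_y\,dp/p$.
* **Targets.** The *marks* are $l_{-1}=a$ and $l_i=\max(\{a\}\cup\{j:c(j)\le2^i\bar c\})$ for $i\ge0$. Block $i$ of clock $y$ is the integer interval $(l_{i-1},\min\{l_i,y\}]$. A non-empty block opens when the price reaches $2^i\bar c$ divided by its size. The target $T_y(p)$ is the right end of the highest block that is open at price $p$, or $a$ if none is open.

**Algorithm 1: Rounding**

1. Set $\mathbf t=\mathbf 0$. For each $r$ in turn, increase $t_r$ by $g_r(\mathbf t,a_r)$.
2. Let the price $p$ rise. When clock $y$ of resource $r$ rings, increase $t_r$ by $\lceil\varphi_y\,g_r(\mathbf t,T_y(p))\rceil$.
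3. After step 1 and after every ring, stop and return $\mathbf t$ if it is a base or violates (5).

The vector $\mathbf t$ stays in $\mathbb P_f$. After step 1 we always have $g_r(\mathbf t,a_r)=0$, so rings before the first opening price have no effect.

**Algorithm 2: Approximating the social optimum**

1. For every integer $k$ with $16\le k\le16+\ln d$, and every $Z\in\{0\}\cup\{(1+1/k)^i:i\ge0\}$ up to $2\sum_rc_r(d_r)$, run the ellipsoid method on the relaxation. Let $N$ be a polynomial bound on its number of queries. Answer a query $\mu$ as follows.
   - If $\mu$ violates the budget or does not consist of distributions, return a violated constraint.
   - Otherwise, run Algorithm 1 independently $\lceil(k+1)\ln(5N)\rceil$ times. If some run violates (5), return that constraint.
   - If no run does, record the cheapest base found and end this execution of the ellipsoid method.
2. Record the base given by Lemma 5 below.
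3. Return the cheapest recorded base, split among the players.

**Theorem 2.** Let $\rho=\max_r\rho(c_r)$. Algorithm 2 runs in expected polynomial time. Its output always costs at most $H_d\cdot{\rm OPT}$. With probability at least $3/4$, it costs at most $(\rho+O(\rho^{2/3}))\,{\rm OPT}$.

The proof uses four lemmata. For the analysis, resource $r$ is *paid* $p$ for each unit that it adds at price $p$ in step 2 of Algorithm 1. Let $\Pi_r$ be its total payment. Lemmas 3 and 4 hold for arbitrary distributions $\mu_r$, and they include the runs that stop at a violation.

**Lemma 3.** $\mathbb E\sum_r\Pi_r\le5(k+1)\sum_r\bar c_r$.

*Proof.* The blocks above $T_y(p)$ are still closed at price $p$. If block $i\ge1$ of clock $y$ is non-empty, then $2^{i-1}\bar c<c(y)$. Summing size times opening price over the blocks gives
$$\int_0^\infty(y-T_y(p))\,dp\le\bar c+4c(y).\tag{6}$$

Stop the process at a fixed finite price if it has not stopped before. Let $p^*$ be the stopping price and $\Pi$ the total payment, which is bounded. Put
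$$X=\int_0^{p^*}\sum_r\sum_{y>a_r}\mu_r(y)\,g_r(\mathbf t(p),T_y(p))\,dp.$$
Clock $y$ rings with intensity $\kappa_y\,dp/p$ and then earns at least $p\,\varphi_y\,g_r(\mathbf t,T_y(p))$. Hence $\mathbb E\Pi\ge(1+1/k)\mathbb EX$.

A unit added at price $p$ is missing at all lower prices, so $\Pi\le\int_0^{p^*}({\rm rk}-t(R))\,dp$. Before $p^*$, the current vector satisfies (5). Also, $g_r(\mathbf t,y)\le g_r(\mathbf t,T_y(p))+y-T_y(p)$ for $y>a_r$, and $g_r(\mathbf t,y)=0$ for $y\le a_r$. With (6), we obtain $\Pi\le X+5\sum_r\bar c_r$.

The two bounds give $\mathbb E\Pi\le5(k+1)\sum_r\bar c_r$. Letting the fixed price tend to infinity completes the proof. □

**Lemma 4.** If $c_r$ is $k$-tame, then the final load satisfies $\mathbb E\,(c_r(t_r)-\Pi_r)^+\le(k^3+O(k^2))\,\bar c_r$.

*Proof.* We omit $r$. If $\bar c=0$, then $c(t)=0$, so let $\bar c>0$. The expectation equals $\int_0^\infty\Pr[\Pi<\gamma<c(t)]\,d\gamma$. The levels $\gamma<k^2\bar c$ contribute at most $k^2\bar c$.

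Let $\nu$ be the restriction of $\mu$ to the heavy loads. Their total mass is at most $k^{-2}$. The light loads $y\ge a$ thus have mass at least $1-5/k$, and so
$$B(a,\nu)\le B:=\bar c/(1-5/k).$$
Take $\Gamma$ from Lemma 2. For $\gamma<\Gamma$, put $l(\gamma)=a$. For $\gamma\ge\Gamma$, put $l(\gamma)=l_i$, where $i$ is largest with $2^i\bar c\le\gamma/k^8$. Since $2^i\bar c\ge c(a)$, this choice meets the hypothesis of Lemma 2.

Fix $\gamma$ with $k^2\bar c\le\gamma<c(d)$. Write
$$x=x(\gamma),\qquad l=l(\gamma),\qquad P=\sum_{y\ge x}\mu(y),\qquad p_1=\frac{4k\gamma}{x-l}.$$
All loads $y\ge x$ are heavy. As $l$ is a mark, a target $T>l$ is the right end of a block that lies entirely above $l$. It can therefore occur at price $p$ only if
$$p\ge\max\{\bar c,c(T)\}/(T-l).\tag{7}$$

*Approaching $x$.* Call a ring *big* if, just before it, $t<x\le t+g(\mathbf t,T_y(p))$. The load cannot reach $x$ without a big ring. Until the first big ring, let $u=x-\max\{t,l\}\ge1$. Initially $u=x-l$.

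A ring with target at most $l$ leaves $u$ unchanged. Any other ring that is not big has $g\le x-t-1$, so the new value $u'$ is at least $(1-\varphi_y)(u-1)$. Since $\varphi_y\ge1/k$, it follows that
$$u'+k\ge(1-\varphi_y)(u+k).$$
Give each ring of clock $y$ the weight $\beta_y=-\ln(1-\varphi_y)$. Let $J(p)$ be the total weight of the rings before price $p$ whose target exceeds $l$. Using $u+k\le2ku$, we get $u\ge(x-l)e^{-J(p)}/(2k)$.

A big ring belongs to a heavy clock, so it earns at least $pu/2$. Therefore, if $\Pi<\gamma<c(t)$, some ring with target at least $x$ occurs at a price $p$ with
$$\ln(p/p_1)<J(p).\tag{8}$$
This event depends only on the clocks of $r$, which we let run forever. We distinguish two cases.

*Rings before $p_1$.* By (7), clock $y$ can have a target of at least $x$ only at prices $p\ge\gamma/(y-l)$. Heavy clocks have $\kappa_y\le(1+3/k)\mu(y)$. The number of rings before $p_1$ with target at least $x$ is thus Poisson with mean at most $(1+3/k)(\Lambda_l(\gamma)+P\ln4k)$. It is positive with probability at most
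$$(1+3/k)\big(1-e^{-\Lambda_l(\gamma)}\big)+2P\ln4k.\tag{9}$$

*Rings after $p_1$.* Suppose there is no such ring before $p_1$. Then $J(p_1e^s)\le J_0+J_1(s)$ for $s\ge0$. Here $J_0$ is the weight of the rings before $p_1$ with target in $(l,x)$, and $J_1(s)$ is the weight of all rings in $[p_1,p_1e^s)$. These two variables are independent.

The light clocks have $\mu$-mass at most $1-4/k$, and the heavy clocks have mass at most $k^{-2}$. Using $(1-1/k)^{-1/2}-1\le(1+1/k)/(2k)$ and $k\ge16$, we obtain
$$\sum_y\kappa_y(e^{\beta_y/2}-1)\le\tfrac12\big(1+\tfrac1k\big)^2\big(1-\tfrac4k\big)+2k^{-3/2}\le\tfrac12\big(1-\tfrac1k\big).\tag{10}$$
Hence $\mathbb Ee^{J_1(s)/2}\le e^{s(1-1/k)/2}$, and Markov's inequality gives
$$\Pr[J_0+J_1(s)>s\mid J_0]\le\min\{1,\,e^{(J_0-s/k)/2}\}.$$
The clocks $y\ge x$ have total rate at most $2P$, and they ring independently of the past. The expected number of their rings at prices $p_1e^s$ with $J_0+J_1(s)>s$ is therefore at most
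$$2P\int_0^\infty\Pr[J_0+J_1(s)>s]\,ds\le2Pk\,(\mathbb EJ_0+2).\tag{11}$$

It remains to show that $\mathbb EJ_0=O(k)$. By (7), targets in $(l,x)$ occur only at prices $p\ge\bar c/(x-l)$. Thus
$$\mathbb EJ_0\le\ln(4k\gamma/\bar c)\sum_{y>l}\kappa_y\beta_y.$$
If $\gamma<\Gamma$, the logarithm is $O(k)$, and the sum is at most 1 by (10). If $\gamma\ge\Gamma$, every load above $l$ costs more than $\gamma/(2k^8)$, so these loads have mass at most $2k^8\bar c/\gamma$. Since $\kappa_y\beta_y\le2\mu(y)\ln k$ and $\gamma/\bar c\ge k^{10}$, we then have $\mathbb EJ_0=O(1)$.

Combining (8), (9) and (11) yields
$$\Pr[\Pi<\gamma<c(t)]\le(1+3/k)\big(1-e^{-\Lambda_{l(\gamma)}(\gamma)}\big)+O(k^2)\sum_{c(y)>\gamma}\mu(y).$$
By Lemma 2, the first term integrates to at most $(k^3+O(k^2))\bar c$. The second integrates to $O(k^2)\bar c$. □

For the next lemma we use Wolsey's theorem [18]. Let $F$ be a normalized, monotone, integer-valued submodular function whose singleton values are at most $d$. For non-negative weights, the greedy algorithm finds a set that attains the maximum of $F$ and whose weight is at most $H_d$ times the least possible.

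**Lemma 5.** A base of cost at most $H_d\cdot{\rm OPT}$ can be found in deterministic polynomial time.

*Proof.* Take $\frac1{3m}$-grids $Y_r$, and give each pair $(r,y)$ with $y\in Y_r$ the weight $c_r(y)$. For a set $A$ of pairs, let $u_r(A)$ be the largest $y$ with $(r,y)\in A$, or 0 if there is none. By Property 1(a), $F(A)={\rm rank}(\mathbf u(A))$ meets Wolsey's hypotheses. If $F(A)={\rm rk}$, we can find a base below $\mathbf u(A)$, and it costs at most the weight of $A$.

For $d=1$, use all loads as grid points and apply the theorem directly. For $d\ge2$, run the greedy algorithm once from every starting pair. Rounding an optimum up to the grids gives $m$ pairs of total weight $V\le(1+\frac1{3m}){\rm OPT}$. The run that starts with the heaviest of them has weight at most
$$H_dV-(H_d-1)V/m\le H_d\big(1-\tfrac1{3m}\big)V\le H_d\cdot{\rm OPT}.\qquad\square$$

**Lemma 6.** Algorithm 2 runs in expected polynomial time.

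*Proof.* There are polynomially many pairs $(k,Z)$, and every constraint of the relaxation has polynomial encoding length. The ellipsoid method [8] therefore makes polynomially many queries of polynomial length before it either proves infeasibility or makes a query that is not cut off.

For such a query there are polynomially many blocks, and the logarithms of their opening prices are polynomially bounded in absolute value. Per unit of $\ln p$, the clocks ring at total rate at most $m(k+1)$. Once all blocks are open, (5) shows that ${\rm rk}-t(R)$ decreases at an expected rate of at least its own value until the run stops. The remaining duration is thus at most $1+\ln{\rm rk}$ units of $\ln p$ in expectation. Each ring takes polynomial time by Property 1(b).

A run depends only on the order of the rings and opening prices. With polynomial precision, this order can be sampled with exponentially small error in total variation. □

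*Proof of Theorem 2.* By Lemmas 5 and 6, only the last assertion remains. Let $k\ge16$ be least with $k^3\ge\rho$. By Lemma 1(i), Algorithm 2 tries this $k$. All $c_r$ are $k$-tame. The algorithm also tries a budget $Z\le(1+1/k)^2{\rm OPT}$ for which the relaxation is feasible. All cuts are valid, so this execution of the ellipsoid method ends by recording a base.

Whenever Algorithm 1 is called in this execution, Lemmas 3 and 4 give
$$\mathbb E\,C(\mathbf t)\le M:=(k^3+O(k^2))Z.$$
By Markov's inequality, a run has $C(\mathbf t)>(1+1/k)M$ with probability at most $k/(k+1)$. For a given query, all runs do so with probability at most $1/(5N)$. Allowing for the sampling error, with probability at least $3/4$ every query that reaches the rounding step has a run of cost at most $(1+1/k)M$.

At the last query, all runs return bases. The recorded base therefore costs at most
$$(k^3+O(k^2))\,{\rm OPT}=(\rho+O(\rho^{2/3}))\,{\rm OPT}.\qquad\square$$

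Restricting the domain of a cost function cannot increase its index. Theorems 1 and 2 and Lemma 1(iv) therefore give the following classification.

**Corollary 1.** Let $\mathcal C$ be a non-empty class of cost functions and $\rho=\sup_{c\in\mathcal C}\rho(c)$. Consider Problem 1 with cost functions from $\mathcal C$ and their subdivisions. If $\rho<\infty$, the best ratio attainable by randomized polynomial-time value oracle algorithms is $\rho\pm O(\rho^{2/3})$. If $\rho=\infty$, no such algorithm has a constant ratio.

**Remark 1.** The greedy algorithm of [10] has no guarantee in terms of $\rho$ alone. Let resource $r_0$ cost $j$ at loads $j\le L$ and $3L$ at loads $L<j\le2L$. There are $L$ players who must use $r_0$. For $i=1,\dots,L$, a further player chooses between $r_0$ and a private resource of cost $\lceil2L/i\rceil-1$. By Lemma 1, $\rho\le3$.

The greedy algorithm raises $r_0$ to load $L$. When $i$ players remain, further units on $r_0$ cost at least $2L/i$ each, so it prefers a private resource. It pays at least $2LH_L$ in total, while ${\rm OPT}\le3L$.

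**Remark 2.** In matroid congestion games $d\le n$, so the ratio is at most $H_n$ for any number of resources. This removes the additive $\log m$ gap in [10, Remark 2], and Lemma 5 alone suffices for it.

Theorem 1 uses general polymatroids and subdivided costs. We do not claim that the coefficient of $\rho$ is optimal for matroid games. Nor have we optimized the error term: for small $\rho$, the index bound of Theorem 2 gives an absolute constant, but not the exact threshold.
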